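# LOCALLY ACCURATE SAMPLING FROM THE CONDITIONAL BOMBING MODEL IN BOUNDED TIME, AT EVERY INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the union of the balls in a Boolean model with fixed radius, the germs can be simulated by a spatial birth-and-death process. We ask whether this process must be run for longer when the observation window is enlarged. For an image drawn from the planar model (the bombing model) the answer is no, at every intensity, provided accuracy is measured locally. Start from any state whose number of points is at most a fixed multiple of the area, and stop at a uniformly distributed time in $[0,T]$. For most images, the output then has nearly the correct conditional distribution in most subwindows of a fixed size, with $T$ independent of the window. In higher dimensions the same holds for all but countably many intensities, and for spatial averages it holds at all intensities.

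*Keywords:* Boolean model; burn-in; conditional mixing; conditional simulation; mutual information; spatial birth-and-death process

AMS 2020 Subject Classification: Primary 60D05; 60K35; 62M30

## 1. Introduction

An image of overlapping particles does not show how many particles there are, or where they lie. If it is modelled by a *Boolean model* of balls, the centres (*germs*) of the balls with an exposed piece of boundary can be read off. Van Lieshout and van Zwet (2001) showed that the remaining germs form a Poisson process conditioned to cover the unexplained part of the image. They based likelihood inference on samples from this distribution.

The natural sampler is due to Lantuéjoul (1997). Balls that fit inside the image are born at a constant rate, and each dies at unit rate unless its removal would change the image. Not knowing how long to run this process is a main motive for coupling from the past (Kendall and Thönnes (1999), van Lieshout and van Zwet (2001)). Recent convergence results for continuum birth-and-death dynamics (Baguley *et al.* (2024), Kuchukova *et al.* (2026)) concern locally stable interactions in a restricted range of activities. The coverage condition is not locally stable, and at intermediate intensities there is no small parameter.

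In this paper we ask whether the run length needs to grow with the window at all, if the image really comes from a Boolean model and only local features of the germs are of interest. We show that in the plane it does not, whatever the intensity. Start the sampler from any state whose size is at most a fixed multiple of the area. For most images, its local marginals are accurate, on average over the window, at all times in $[0,T]$ outside a set of length $O(\log T)$. The implied constant depends neither on the window nor on the initial state. The birth rate may be estimated from the image. In dimension $d\ge3$ we obtain the same for all but countably many intensities. To our knowledge, no bound uniform in the window was available at general intensity.

The main obstacle is that conditioning might create long-range order, which a local sampler would inherit from its initial state. This does happen for other observation schemes. Rebeschini and van Handel (2015) show that independent signs on $\mathbb Z^2$, observed through the products of neighbours, fail to be *conditionally mixing*, even if a little noise is added. The closest positive result we know is that of El Alaoui and Montanari (2021). For finite-valued variables on amenable graphs, they prove that boundary information becomes irrelevant if a fraction $\varepsilon$ of the hidden variables is revealed, for almost every $\varepsilon$.

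We have no such side information. However, an observer can draw extra balls on the image, and then knows their centres. This lets us use the revealing argument of Montanari (2008) and El Alaoui and Montanari (2021). In the plane the extra balls can be hidden in the fluctuations of the Poisson process, an idea taken from Aizenman and Wehr (1990), and no exceptional intensities remain. The passage to the dynamics follows the entropy method of Holley (1971) and Guo *et al.* (1988); see Liu *et al.* (2024) for its use in inference. It has to be adapted to a hard constraint and a singular initial state.

Section 2 bounds the cost of changing a boundary condition. Section 3 treats the influence of distant germs, and Section 4 the run length of the sampler. Section 5 lists what remains open.

## 2. A conditional Boolean model with boundary conditions

Let $d\ge2$. By scaling we take the radius to be 1, and write $B_x$ for the closed unit ball centred at $x$. A *configuration* is a locally finite set $\mathbf x\subseteq\mathbb R^d$. We write $n(\mathbf x)$ for its cardinality and $\mathbf x_A=\mathbf x\cap A$, and call $\mathcal B(\mathbf x)=\bigcup_{x\in\mathbf x}B_x$ its *image*.

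**Definition 1.** Throughout, $X$ is a stationary Poisson process with intensity $\lambda>0$, and $Y=\mathcal B(X)$. The conditional distribution of $X$ given $Y$ is denoted by $\pi_Y$.

Unless it is called dyadic, a *cube* is a set $Q=u+[0,L)^d$ with $u\in\mathbb Z^d$ and $L\in\mathbb N$. The concentric cube of side $L+2j$ is $Q^{(j)}$. Thus a ball centred in $Q$ lies in $Q^{(1)}$, and a ball meeting $Q$ is centred in $Q^{(1)}$. We put $\|\mu-\mu'\|_A=\sup_G|\mu(G)-\mu'(G)|$, where $G$ runs over the events determined by the germs in $A$. The letter $c$ denotes constants that may change from line to line.

For a Poisson process $\Phi$ with intensity measure $\nu$ we use the Mecke formula, Harris' inequality (increasing events are positively correlated), and the Poincaré inequality
$$\operatorname{var}g(\Phi)\le\int \mathrm E\,(g(\Phi+x)-g(\Phi))^2\,\nu(dx),$$
where $\Phi+x$ is $\Phi$ with a point added at $x$. See Last and Penrose (2018, Chapters 4, 18 and 20).

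For an image $y$, let $\mathcal D(y)=\{x:B_x\subseteq y\}$. Let $b(y)$ be the set of *exposed* germs, that is, of those $x$ for which $\partial B_x\cap\partial y$ has positive surface measure. If $y=\mathcal B(\mathbf x)$, then
$$b(y)\subseteq\mathbf x\subseteq\mathcal D(y),\qquad \partial y\subseteq\mathcal B(b(y)).\tag{1}$$
The first inclusion holds because distinct spheres meet in a set of dimension at most $d-2$. For the last, note that these intersections do not disconnect a small ball around a point of $\partial y$. That ball therefore contains a point of $\partial y$ lying on just one sphere, and the centre of this sphere is exposed. Since $\mathcal B(b(y))$ is closed, the inclusion follows.

Let $\Pi_y$ be the distribution of $Z=b(y)\cup\Phi$, where $\Phi$ is a Poisson process of intensity $\lambda$ on $\mathcal D(y)$, and set
$$q_y(A)=\Pi_y\big(y\cap A\subseteq\mathcal B(Z)\big).$$
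A configuration $\omega$ outside a cube $Q$ is *admissible* if the event $\{\mathcal B(\omega\cup Z_Q)=y\}$ has positive probability. In that case $\gamma_Q^\omega$ denotes the distribution of $Z_Q$ given this event; the dependence on $y$ is suppressed. These distributions are consistent: under $\gamma_Q^\omega$, the germs in a subcube $K$ have conditional distribution $\gamma_K^{\omega\cup Z_{Q\setminus K}}$ given the others.

The first part of the next lemma is a version of Lemma 1 of van Lieshout and van Zwet (2001).

**Lemma 1.** (i) *Almost surely $\omega=X\setminus Q$ is admissible for $Y$, and the conditional distribution of $X_Q$ given $(Y,\omega)$ is $\gamma_Q^\omega$.*

(ii) *For a unit cube $U$ we have $\mathrm E\log(1/q_Y(U))<\infty$.*

*Proof.* Condition on $X\setminus Q=\omega$. For finite $\mathbf b\subseteq Q$, let $\mathcal Y(\mathbf b)$ be the set of images $y=\mathcal B(\omega\cup\mathbf x)$, with $\mathbf x\subseteq Q$ finite, such that $b(y)_Q=\mathbf b$. Put $y_0=\mathcal B(\omega\cup\mathbf b)$ and let $O$ be an open ball containing $Q^{(1)}$.

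By (1), $\partial y\subseteq y_0\subseteq y$. Hence $y$ is the union of $y_0$ and some of the components of $O\setminus y_0$. The complement of $m$ spheres in $\mathbb R^d$ has at most $cm^d$ components (Warren (1968)). So $\mathcal Y(\mathbf b)$ is finite, and $\log\#\mathcal Y(b(Y)_Q)$ is bounded by a polynomial in a Poisson variable.

Let $\Psi$ be a Poisson process of intensity $\lambda$ on $Q$. By the Mecke formula, for $h\ge0$,
$$\mathrm E\,h(X_Q)=\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{Q^n}\sum_{y\in\mathcal Y(\mathbf b)}\mathrm E\big[h(\mathbf b\cup\Psi);\ \mathcal B(\omega\cup\mathbf b\cup\Psi)=y\big]\,d\mathbf b.\tag{2}$$
The event on the right forces $\Psi\subseteq\mathcal D(y)$, and (i) follows.

Write $p(y)$ for the probability of that event. By (2), the expectation of $1/\{p(Y)\,\#\mathcal Y(b(Y)_Q)\}$ is at most $e^{\lambda|Q|}$. Averaging over $\omega$ and applying Jensen's inequality gives $\mathrm E\log(1/p(Y))<\infty$. For $Q=U^{(1)}$ we have $p(Y)\le q_Y(U)$, which proves (ii). ∎

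A boundary condition can make coverage arbitrarily improbable. Nevertheless, its effect on the interior is bounded in terms of the image alone. For a cube $Q$ of side $L\ge9$, put
$$\Delta_Q(y)=-2\log q_y\big(Q^{(-1)}\setminus Q^{(-3)}\big).$$
This depends only on $y\setminus Q^{(-6)}$. Harris' inequality and Lemma 1(ii) give
$$\mathrm E\,\Delta_Q(Y)\le cL^{d-1}.\tag{3}$$

**Lemma 2.** *If $\omega$ and $\omega'$ are admissible and $G$ is determined by the germs in $Q^{(-4)}$, then $\gamma_Q^{\omega'}(G)\ge e^{-\Delta_Q(y)}\gamma_Q^{\omega}(G)$.*

*Proof.* Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be the events that $\omega\cup Z_Q$ covers the parts of $y$ in $Q^{(-3)}$, in $Q^{(-1)}\setminus Q^{(-3)}$ and outside $Q^{(-1)}$, respectively. They depend on the germs of $Z$ in $Q^{(-2)}$, in $Q\setminus Q^{(-4)}$ and in $Q\setminus Q^{(-2)}$, and only $\mathcal A_3$ involves $\omega$. With $q=\Pi_y(\mathcal A_2)=e^{-\Delta_Q(y)/2}$,
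$$q\,\Pi_y(G\cap\mathcal A_1)\Pi_y(\mathcal A_3)\le\Pi_y(G\cap\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3)\le\Pi_y(G\cap\mathcal A_1)\Pi_y(\mathcal A_3).$$
The upper bound follows from independence. The lower bound is Harris' inequality, applied conditionally on the germs in $Q^{(-4)}$. Dividing by the same bounds for the sure event shows that $\gamma_Q^\omega(G)$ lies between $q$ and $1/q$ times $\Pi_y(G\mid\mathcal A_1)$. ∎

## 3. The influence of distant germs

**Definition 2.** Let $\mathcal T=\bigcap_Q\sigma(Y,X\setminus Q)$, the intersection being over all cubes. The intensity $\lambda$ is *regular* if $\mathcal T=\sigma(Y)$ up to null sets.

### 3.1. Drawing extra balls

We first bound the information that crosses the boundary of a cube. Conditional mutual information is denoted by $I(\cdot\,;\cdot\mid\cdot)$.

**Lemma 3.** *Let $\Lambda$ be a cube of side $L$ and $X^o=X\setminus\Lambda^{(7)}$. Let $\xi$ be a point process in $\Lambda$, independent of $X$, such that the distribution of $\tilde X=X\cup\xi$ is absolutely continuous with respect to that of $X$. With $\tilde Y=\mathcal B(\tilde X)$,*
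$$I(\xi;X^o\mid\tilde Y)\le cL^{d-1},$$
*where $c$ depends only on $d$ and $\lambda$.*

*Proof.* Put $Q=\Lambda^{(7)}$. Given $\tilde X_\Lambda$, the process $\xi$ is independent of $(\tilde Y,X^o)$. So it suffices to bound $I(\tilde X_\Lambda;X^o\mid\tilde Y)$.

The density $\rho$ of $\tilde X$ depends only on the germs in $\Lambda$. By Lemma 1, given $\tilde Y=y$ and $X^o=\omega$, the distribution of $\tilde X_\Lambda$ is the marginal of $\rho\,\gamma_Q^\omega/\gamma_Q^\omega(\rho)$. By Lemma 2, any two of these marginals differ by a factor of at most $e^{2\Delta_Q(y)}$. The distribution given $\tilde Y=y$ alone is a mixture of them. The information is therefore at most $2\mathrm E\Delta_Q(\tilde Y)$. Since $\tilde Y$ and $Y$ agree outside $Q^{(-6)}$, (3) applies. ∎

Consider the functions
$$F(\mathbf x)=\prod_{i=1}^k n(\mathbf x_{A_i}),\qquad k\ge1,\tag{4}$$
with disjoint dyadic cubes $A_i$. There are countably many. By the Wiener–Itô chaos expansion, they span a dense subspace of $L^2$ together with the constants. Define the prediction errors
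$$R(\lambda)=\|F(X)-\mathrm E[F(X)\mid Y]\|_2,\qquad R^*(\lambda)=\|F(X)-\mathrm E[F(X)\mid\mathcal T]\|_2.$$
Then $R^*\le R$, and $\lambda$ is regular if equality holds at $\lambda$ for every $F$.

Fix $F$ and a cube $C$ containing the $A_i$. Let $\Lambda$ be a cube made up of $m^d$ translates $C_j$ of $C$, and let $F_j$ be the corresponding translates of $F$. For $\eta,t\in(0,1]$, let $\xi_j$ be a Poisson process of intensity $\eta$ on $C_j$ with probability $t$, and empty otherwise. The $\xi_j$ are independent of each other and of $X$. Take $\xi=\bigcup_j\xi_j$ in Lemma 3 and set
$$\tilde R_j=\|F_j(\tilde X)-\mathrm E[F_j(\tilde X)\mid\tilde Y,X^o]\|_2,\qquad \tilde R^2=m^{-d}\sum_j\tilde R_j^2.$$

The following inequality compares prediction from the original image with prediction from the altered image and the distant germs.

**Proposition 1.** *There are finite $e(\eta)$ and $c(\eta)$, independent of $t$ and $m$, such that $e(\eta)\to0$ as $\eta\downarrow0$ and*
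$$R(\lambda)\le\tilde R+e(\eta)+c(\eta)(tm)^{-1/6}.\tag{5}$$

*Proof.* Let $\mathcal G_j=\sigma(\tilde Y,\xi_1,\dots,\xi_{j-1})$, $\mathcal G_j^+=\mathcal G_j\vee\sigma(X^o)$ and $I_j=I(\xi_j;X^o\mid\mathcal G_j)$. By the chain rule and Lemma 3,
$$m^{-d}\sum_jI_j\le c/m.\tag{6}$$
Put $\theta=\eta/(\lambda+\eta)$ and
$$w_j(\mathbf x)=e^{-\eta|C|}(1+\eta/\lambda)^{n(\mathbf x_{C_j})},\qquad H_j=\frac{w_j(\tilde X)}{1-t+tw_j(\tilde X)}\,F_j(\tilde X).$$
Given $\tilde X$, the probability that the Poisson option was chosen in $C_j$ is $tw_j/(1-t+tw_j)$. In that case $\xi_j$ is a thinning of $\tilde X_{C_j}$ with retention probability $\theta$. As the cells are independent,
$$\mathrm E[F_j(\xi_j)\mid\tilde X,\xi_1,\dots,\xi_{j-1}]=t\theta^kH_j.\tag{7}$$

The fraction in $H_j$ lies between 1 and $w_j(\tilde X)$. Hence $\|H_j\|_4\le c$. By dominated convergence there is $e(\eta)\to0$ such that, for all $t$,
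$$\|H_j-F_j(X)\|_2+\|H_j-F_j(\tilde X)\|_2\le e(\eta).$$

For probability densities $p,p'$, the integral $\int(\sqrt p-\sqrt{p'})^2$ is at most the relative entropy $\mathrm{KL}(p\|p')$. So, by the Cauchy–Schwarz inequality,
$$\Big(\int F(p-p')\Big)^2\le2\,\mathrm{KL}(p\|p')\int F^2(p+p').$$
Apply this to the conditional distributions of $\xi_j$ given $\mathcal G_j^+$ and given $\mathcal G_j$. With $M_j=\mathrm E[H_j\mid\mathcal G_j^+]-\mathrm E[H_j\mid\mathcal G_j]$, (7) yields
$$t\theta^k\|M_j\|_1\le2\big(I_j\,\mathrm EF_j(\xi_j)^2\big)^{1/2}\le c\,(tI_j)^{1/2}.$$
Therefore $\|M_j\|_2\le\|M_j\|_1^{1/3}\|M_j\|_4^{2/3}\le c(\eta)(I_j/t)^{1/6}$.

Finally, $\tilde Y=Y\cup\mathcal B(\xi)$, so $\mathcal G_j\subseteq\sigma(Y,\xi)$. As $\xi$ is independent of $X$, no $\mathcal G_j$-measurable variable predicts $F_j(X)$ with error less than $R(\lambda)$. Thus
$$\begin{aligned}R(\lambda)&\le\|F_j(X)-H_j\|_2+\|H_j-\mathrm E[H_j\mid\mathcal G_j^+]\|_2+\|M_j\|_2\\&\le e(\eta)+\tilde R_j+\|M_j\|_2,\end{aligned}$$
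where the second line uses $\sigma(\tilde Y,X^o)\subseteq\mathcal G_j^+$. Average over $j$, and use Jensen's inequality and (6). ∎

**Theorem 1.** *For the Boolean model of unit balls in $\mathbb R^d$, every intensity is regular if $d=2$. If $d\ge3$, all but countably many intensities are regular.*

*Proof.* Let $d=2$. Fix $\beta>0$, take $t=\beta/m$ and let $m\to\infty$. The density $\rho=\prod_j(1-t+tw_j)$ of $\tilde X$ satisfies
$$\mathrm E\rho(X)^2=\big(1+t^2\operatorname{var}w_1(X)\big)^{m^2}\le\exp\big(\beta^2\operatorname{var}w_1(X)\big).$$
The variables $g_j=\mathrm E[F_j(X)\mid\mathcal T]$ are translates of each other, and are functions of $(Y,X^o)$. Using the same functions of $(\tilde Y,X^o)$ as predictors gives
$$\tilde R^2\le\mathrm E\Big[\rho(X)\,m^{-2}\sum_j(F_j(X)-g_j)^2\Big].$$
By the mean ergodic theorem, the average on the right tends to $R^*(\lambda)^2$ in $L^2$. Since $\rho(X)$ has mean 1 and is bounded in $L^2$, we get $\limsup\tilde R\le R^*(\lambda)$. By (5),
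$$R(\lambda)\le R^*(\lambda)+e(\eta)+c(\eta)\beta^{-1/6}.$$
Let $\beta\to\infty$ and then $\eta\downarrow0$.

For general $d$, take $t=1$. Add an independent Poisson process $\xi'$ of intensity $\eta$ outside $\Lambda$. Then $\tilde X\cup\xi'$ is a Poisson process of intensity $\lambda+\eta$. Its image and its germs outside $\Lambda^{(7)}$ are functions of $(\tilde Y,X^o,\xi')$, and $\xi'$ is independent of $\tilde X$. Hence $\tilde R\le R^*(\lambda+\eta)$. Letting $m\to\infty$ in (5), we find
$$R(\lambda)\le\liminf_{\eta\downarrow0}R^*(\lambda+\eta).$$
If $R^*(\lambda)<R(\lambda)$, there are thus rationals $s$ and $s'>\lambda$ such that $R^*(\lambda)<s$ and $R^*>s$ on $(\lambda,s')$. The pair $(s,s')$ determines $\lambda$. So each of the functions (4) contributes at most countably many exceptions. ∎

### 3.2. Arbitrary boundary conditions

Theorem 1 concerns the true distant germs, whereas a sampler may present any boundary condition. Fix a cube $A$ and a function $f$ of the germs in $A$ with values in $[0,1]$. Let $f_u$ be its translate by $u\in\mathbb Z^d$. For a distribution $\mu$ of germs in a cube $Q$, define two discrepancies,
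$$D^1_Q(\mu)=\int\Big|\frac1{|Q|}\sum_u\big(f_u-\mathrm Ef(X)\big)\Big|\,d\mu,\qquad D^2_Q(\mu)=\frac1{|Q|}\sum_u\|\mu-\pi_Y\|_{u+A},$$
with sums over the $u$ for which $u+A\subseteq Q$.

**Proposition 2.** *Let $D=D^1$, or let $D=D^2$ and $\lambda$ be regular. Let $\varepsilon>0$. On an event whose probability tends to 1 as $|Q|\to\infty$, we have $D_Q(\gamma_Q^\omega)\le\varepsilon$ for all admissible $\omega$.*

*Proof.* Let $\phi$ be a function of the germs in a fixed cube $A'$, with values in $[0,1]$. Put $J=\{u:u+A'\subseteq Q^{(-4)}\}$. Let $G$ be the event that the average of the $\phi_u$ over $J$ differs from $\mathrm E\phi(X)$ by more than a given positive number.

The set $J$ splits into a bounded number of residue classes, within each of which the $\phi_u(X)$ are independent. By Hoeffding's inequality, $\mathrm E\pi_Y(G)=\mathrm P(X\in G)$ is exponentially small in $|Q|$. By Lemmas 1 and 2 and (3),
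$$\sup_\omega\gamma_Q^\omega(G)\le e^{\Delta_Q(Y)}\pi_Y(G)\to0\quad\text{in probability}.\tag{8}$$
As $\#J/|Q|\to1$, the choice $\phi=f$ settles the case $D=D^1$.

For $D^2$, let $K=A^{(r)}$ with $r\ge2$. Let $\pi_K$ be the conditional distribution of $X$ given $Y\cap K$. By Lemma 1, given $(Y,X\setminus A)$, the configuration $X_A\setminus b(Y)$ has a density with respect to a Poisson process on $A$. Its densities given $Y\cap K$, given $Y$ and given $(Y,X\setminus K)$ are conditional expectations of this one. Martingale convergence and dominated convergence show that, as $r\to\infty$,
$$\mathrm E\|\pi_K-\pi_Y\|_A\to0,\qquad \mathrm E\|\gamma_K^{X\setminus K}-\pi_Y\|_A\to0.\tag{9}$$
The second limit uses regularity.

Set $\phi(\mathbf x)=\|\gamma_K^{\mathbf x\setminus K}-\pi_K\|_A$, evaluated for the image $\mathcal B(\mathbf x)$, and set $\phi(\mathbf x)=1$ if $\mathbf x\setminus K$ is not admissible. This depends only on the germs in $A'=K^{(3)}$. By consistency and convexity, for $u\in J$,
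$$\|\gamma_Q^\omega-\pi_Y\|_{u+A}\le\gamma_Q^\omega(\phi_u)+\|\pi_{u+K}-\pi_Y\|_{u+A}.$$
The last term does not depend on $\omega$. By (9), both its mean and $\mathrm E\phi(X)$ can be made arbitrarily small by the choice of $r$. Average over $u$, and apply (8) to the first term and Markov's inequality to the second. ∎

## 4. Birth-and-death sampling for the conditional Boolean model

Now suppose that $Y$ is observed in a cube $W$. Let $\mathbf b$ be the set of germs whose sphere is exposed within $W$. Following van Lieshout and van Zwet (2001), put
$$\mathcal C=(Y\cap W)\setminus\mathcal B(\mathbf b),\qquad \mathcal D=\{x:\emptyset\ne B_x\cap W\subseteq Y\}.$$
Inside $W^{(-1)}$, the sets $\mathbf b$ and $\mathcal D$ coincide with $b(Y)$ and $\mathcal D(Y)$.

A *state* is a finite subset of $\mathcal D\setminus\mathbf b$ whose balls cover $\mathcal C$. When a state is regarded as a configuration of germs, $\mathbf b$ is added to it. In the *sampler*, points are born in $\mathcal D$ at rate $\kappa$ per unit volume. Each point attempts to die at rate 1, and succeeds if $\mathcal C$ stays covered.

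We write $\mathbf z$ for the initial state and $\mu_t$ for the distribution at time $t$, with the image held fixed. The target is $\pi_W$, the conditional distribution of the germs given $Y\cap W$.

### 4.1. An auxiliary reversible process

The initial points make $\mu_t$ partly singular with respect to the target. We therefore allow them to be reborn at a small rate $\delta>0$. Let $\nu$ be $\lambda$ times Lebesgue measure on $\mathcal D$, plus an atom of mass $\delta$ at each point of $\mathbf z$. Let $\Phi$ be a Poisson process with intensity measure $\nu$, multiple points being allowed. Let $\mathcal A$ be the event that it covers $\mathcal C$, and $\varpi$ its distribution given $\mathcal A$.

The *auxiliary process* has births according to $\nu$ and the same rule for deaths as the sampler. By the Mecke formula it is reversible with respect to $\varpi$. Its Dirichlet form is $\mathcal E=\mathcal E_{\mathbb R^d}$, where
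$$\mathcal E_S(g)=\int_S\varpi\big[(g(\cdot+x)-g)^2\big]\,\nu(dx).$$

In the next two lemmas, $Q$ is a cube with $Q^{(5)}\subseteq W$. We put $K=Q^{(2)}$, and write $\varpi_K$ for conditional expectation given the points outside $K$. Almost surely $q_Y$ is positive on every cube, by Lemma 1 and Harris' inequality.

**Lemma 4.** *Let $\varepsilon>0$, and let $\psi$ be a function of the germs in $Q$ with $|\psi|\le1$. If $\gamma_Q^\omega(\psi)\le\varepsilon$ for all admissible $\omega$, then*
$$\varpi_K\psi\le\varepsilon+\delta\,n(\mathbf z_Q)/q_Y(Q^{(1)}).$$

*Proof.* Fix the points outside $K$, so that $\mathcal A$ becomes an increasing event for $\Phi_K$. Let $z\in\mathbf z_Q$. If $\Phi_K+z\in\mathcal A$ and $\mathbf b\cup\Phi_K$ covers $Y\cap Q^{(1)}$, then $\Phi_K\in\mathcal A$. By the Mecke formula and Harris' inequality,
$$\mathrm P(z\in\Phi_K,\ \Phi_K\in\mathcal A)\le\delta\,\mathrm P(\Phi_K+z\in\mathcal A)\le\delta\,\mathrm P(\Phi_K\in\mathcal A)/q_Y(Q^{(1)}).$$
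Summing over $z$ bounds the conditional probability that an atom in $Q$ is occupied.

Suppose that none is, and condition on all the germs $\mathbf x$ outside $Q$. Put $\omega=\mathbf x_{W^{(-1)}}\cup(X\setminus W^{(-3)})$. Its image lies in $Y$, contains $Y\setminus Q^{(1)}$, and agrees with $\mathcal B(\mathbf x)$ on $Q^{(1)}$. Hence the germs in $Q$ have distribution $\gamma_Q^\omega$. ∎

We also need a local Poincaré inequality that is uniform in the surrounding points. For related estimates for increasing subsets of the discrete cube, see Ding and Mossel (2014).

**Lemma 5.** *There is an almost surely finite $\chi_Q(Y)$ such that, for all $g\in L^2(\varpi)$,*
$$\varpi\big[(g-\varpi_Kg)^2\big]\le\chi_Q(Y)\,\mathcal E_{Q^{(4)}}(g).$$
*It does not depend on $W$, $\mathbf z$ or $\delta$, and its distribution is invariant under translations of $Q$.*

*Proof.* Consider the $k$-tuples of points of $\mathcal D(Y)\cap Q^{(4)}$ that, together with $b(Y)$, cover $Y\cap K^{(1)}$. Since $q_Y(K^{(1)})>0$, they form a set of positive measure for some $k\ge0$. This set is semialgebraic by the Tarski–Seidenberg theorem, so it has an interior point. It therefore contains a product $S_1\times\dots\times S_k$ of disjoint dyadic cubes with a common side of at most 1. Take the first such product in a fixed enumeration relative to the corner of $Q$.

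Each $S_i$ lies either inside or outside $K$. Delete the points of $\mathbf z$ from the $S_i$, and let $v=\nu(S_i)=\lambda|S_i|$. If $k=0$, put $v=1$.

Let $\Gamma$ be the event that every $S_i$ is occupied. On $\Gamma$, the occurrence of $\mathcal A$ depends only on the points outside $K$. Given those points and $\mathcal A\cap\Gamma$, the process in $K$ thus consists of independent parts. These are a Poisson process on $K\setminus\bigcup_i S_i$ and, on each $S_i\subseteq K$, a Poisson process conditioned to be non-empty.

The latter satisfies the Poincaré inequality with an extra factor $1+2/v$. To see this, let $u,u'$ be independent and uniform on $S_i$, and extend a function $h$ of non-empty configurations by $h(\emptyset)=\mathrm Eh(\{u\})$. In the unconditioned inequality, the empty configuration contributes
$$ve^{-v}\operatorname{var}h(\{u\})\le2ve^{-v}\,\mathrm E\big(h(\{u,u'\})-h(\{u\})\big)^2$$
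to the right-hand side. This bound is $2/v$ times the contribution of the one-point configurations.

By the Efron–Stein inequality, there is consequently a function $\hat g$ of the points outside $K$ such that
$$\mathrm E\big[(g-\hat g)^2(\Phi);\ \mathcal A\cap\Gamma\big]\le(1+2/v)\,\mathrm P(\mathcal A)\,\mathcal E_K(g).\tag{10}$$

Next take independent uniform points $u_i\in S_i$. Put $\Phi_0=\Phi$, and obtain $\Phi_i$ from $\Phi_{i-1}$ by adding $u_i$ if $S_i$ is empty. Each $\Phi_i$ has density at most $a=(1+1/v)^k$ with respect to $\Phi$. If $\Phi\in\mathcal A$, then all $\Phi_i\in\mathcal A$, and in any case $\Phi_k\in\Gamma$. Hence
$$\mathrm E\big[(g(\Phi_i)-g(\Phi_{i-1}))^2\mid\Phi\in\mathcal A\big]\le av^{-1}\mathcal E_{S_i}(g).$$
Combining this with (10) and the Cauchy–Schwarz inequality,
$$\mathrm E\big[(g(\Phi)-\hat g(\Phi_k))^2\mid\Phi\in\mathcal A\big]\le(k+1)\,a\,(1+3/v)\,\mathcal E_{Q^{(4)}}(g).$$
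Now $\hat g(\Phi_k)$ is a function of $\Phi\setminus K$ and the $u_i$, so the left-hand side is at least $\varpi[(g-\varpi_Kg)^2]$. ∎

### 4.2. The run length

We can now answer the question posed in the introduction. Recall that $A$ and $f$ were fixed in Section 3.2.

**Theorem 2.** *Let $d\ge2$, $\lambda>0$, $M<\infty$ and $\varepsilon>0$. There is $c_*<\infty$ such that, for every sufficiently large cube $W$, the following holds on a set of images of probability at least $1-\varepsilon$.*

*For every initial state with $n(\mathbf z)\le M|W|$, every birth rate $\kappa>0$ and every $T\ge2$, there is a set of times of Lebesgue measure at most*
$$c_*\big(\log T+(\kappa-\lambda)^2T\big)\tag{11}$$
*such that, for all other $t\in[0,T]$:*

(i) *$D^1_W(\mu_t)\le\varepsilon$;*

(ii) *if $\lambda$ is regular, and so for every $\lambda$ when $d=2$,*
$$\frac1{|W|}\sum_{u:\,u+A\subseteq W}\|\mu_t-\pi_W\|_{u+A}\le\varepsilon.$$

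*Proof.* If $u+A^{(r)}\subseteq W$, then by convexity
$$\mathrm E\|\pi_W-\pi_Y\|_{u+A}\le2\,\mathrm E\|\pi_{A^{(r)}}-\pi_Y\|_A.$$
So (9) gives $\mathrm ED^2_W(\pi_W)\to0$ as $W$ grows. As $\varepsilon$ is arbitrary, it suffices to bound the measure of $\{t\le T:D_W(\mu_t)>7\varepsilon\}$ for $D$ as in Proposition 2.

In both cases $D_Q(\mu)=\max_{\psi\in\mathcal V_Q}\mu(\psi)$, for a family $\mathcal V_Q$ of functions of the germs in $Q$ that are bounded by 1. For $D^1$ the family has one member. For $D^2$ its members are the functions $|Q|^{-1}\sum_u(\mathbf 1_{G_u}-\pi_Y(G_u))$, with $G_u$ determined by the germs in $u+A$.

*Choice of blocks.* Partition space into cubes of side $L\ge8$. Call those with $Q^{(5)}\subseteq W$ *blocks*, and let $N$ be their number. If first $L$ and then $W$ are large, all but at most $2\varepsilon|W|$ of the translates $u+A\subseteq W$ lie in a block. Then $|W|\le2NL^d$ and, for all $\mu$,
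$$D_W(\mu)\le\frac1N\sum_QD_Q(\mu)+2\varepsilon.\tag{12}$$

Call a block *good* if $D_Q(\gamma_Q^\omega)\le\varepsilon$ for all admissible $\omega$, and both $\chi_Q(Y)$ and $1/q_Y(Q^{(1)})$ are at most $\chi$. By Proposition 2, we can fix $L$ and then $\chi$ so that a block is good outside an event of probability $\varepsilon^2$. With probability at least $1-\varepsilon$, all but at most $\varepsilon N$ blocks are good. Fix such an image.

By enlarging $c_*$ we may assume that $T\ge2ML^d\chi/\varepsilon$. Take $\delta=1/T$, so that $\delta\chi\,n(\mathbf z)\le\varepsilon N$.

*A bound for the auxiliary process.* Let $Q$ be good and $\psi_Q\in\mathcal V_Q$. Let $\varpi(g^2)=1$ and $\bar g=\varpi_Kg$. Write $g^2=\bar g^2+(g-\bar g)(g+\bar g)$. Lemmas 4 and 5 give
$$\begin{aligned}\varpi(\psi_Qg^2)&\le\varepsilon+\delta\chi\,n(\mathbf z_Q)+2\big(\chi\,\mathcal E_{Q^{(4)}}(g)\big)^{1/2}\\&\le2\varepsilon+\delta\chi\,n(\mathbf z_Q)+\frac\chi\varepsilon\,\mathcal E_{Q^{(4)}}(g).\end{aligned}$$
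No point lies in more than $2^d$ of the cubes $Q^{(4)}$. With $\alpha=2^{-d}\varepsilon/\chi$, every function
$$V=\alpha\Big(\sum_{Q\text{ good}}\psi_Q-3\varepsilon N\Big)\tag{13}$$
therefore satisfies $\varpi(Vg^2)\le\mathcal E(g)$.

In other words, the generator of the auxiliary process plus $V$ is a non-positive self-adjoint operator. Its Feynman–Kac semigroup is thus a contraction on $L^2(\varpi)$. Let $t\mapsto V_t$ be a step function whose values are either 0 or of the form (13). Composing these contractions, we obtain for the stationary auxiliary process $Z(t)$ that
$$\mathrm E\exp\int_0^TV_t(Z(t))\,dt\le1.\tag{14}$$

*Return to the sampler.* The sampler with $\kappa=\lambda$ is the stationary auxiliary process, conditioned to start at $\mathbf z$ and to have no births at the atoms during $[0,T]$. This event has probability at least
$$\delta^{n(\mathbf z)}\exp\{-\lambda|\mathcal D|-\delta(1+T)n(\mathbf z)\}.$$
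Changing the birth rate to $\kappa$ adds at most
$$T|\mathcal D|\big(\kappa\log(\kappa/\lambda)-\kappa+\lambda\big)\le T|\mathcal D|(\kappa-\lambda)^2/\lambda$$
to the relative entropy. The path of the sampler on $[0,T]$ therefore has relative entropy at most
$$H=cN\big(\log T+(\kappa-\lambda)^2T\big)$$
with respect to that of the stationary auxiliary process. Here $c$ depends only on $d,\lambda,M$ and $L$. The entropy inequality $\mathrm E_{P'}h\le\mathrm{KL}(P'\|P)+\log\mathrm E_Pe^h$ and (14) yield
$$\int_0^T\mu_t(V_t)\,dt\le H.\tag{15}$$

For any time $s$, choosing the $\psi_Q$ to be maximizers for $\mu_s$ gives $\mu_s(V)\ge\alpha N(D_W(\mu_s)-6\varepsilon)$, by (12). Partition $[0,T]$ into intervals. On each interval, use this $V$ for the left end point $s$ if $D_W(\mu_s)>6\varepsilon$, and use 0 otherwise.

The functions (13) are uniformly bounded. Moreover, $t\mapsto\mu_t$ is Lipschitz in total variation on $[0,T]$, since the expected jump rate is bounded there. Letting the mesh tend to zero in (15),
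$$\alpha N\int_0^T\big(D_W(\mu_t)-6\varepsilon\big)^+dt\le H.$$
The times at which $D_W(\mu_t)>7\varepsilon$ thus have measure at most $H/(\alpha\varepsilon N)$, which is of the form (11). ∎

The theorem is uniform in $\mathbf z$ and $\kappa$, so both may be computed from the data. For instance, one may proceed as follows.

**Algorithm 1.** Given $Y\cap W$ and $T\ge2$:

- Let $\kappa$ solve $1-e^{-\kappa|B_0|}=|Y\cap W|/|W|$. If there is no positive solution, take $\kappa=1$.
- For each unit cube $U\subseteq W$, choose a smallest subset of $\mathcal D$ whose balls cover $\mathcal C\cap U$. Let $\mathbf z$ be the union of these sets.
- Run the sampler from $\mathbf z$ until an independent time that is uniform on $[0,T]$.

**Corollary 1.** *Let $\lambda$ be regular, for instance because $d=2$. For every cube $A$ and $\varepsilon>0$ there is a $T$ such that, for all sufficiently large $W$ and on a set of images of probability at least $1-\varepsilon$, the distribution $\bar\mu$ of the output satisfies*
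$$\frac1{|W|}\sum_{u:\,u+A\subseteq W}\|\bar\mu-\pi_W\|_{u+A}\le\varepsilon,$$
*and the expected number of attempted transitions is $O(|W|)$.*

*Proof.* The ergodic theorem gives $\kappa\to\lambda$ in probability. The true germs cover $\mathcal C$, and a ball meets at most $3^d$ unit cubes. So $n(\mathbf z)\le3^dn(X_{W^{(1)}})$, which is at most $2\cdot3^d\lambda|W|$ with probability tending to 1. Apply Theorem 2 with $\varepsilon/2$, choose $T$ so that $c_*\log T<\varepsilon T/2$, and use convexity. The expected number of attempts is at most $\lambda' T+T(n(\mathbf z)+\lambda' T)$, where $\lambda'=\kappa|\mathcal D|$. ∎

## 5. Discussion and open points

Accuracy in total variation on the whole window cannot be reached in bounded time. Each initial point survives until time $t$ with probability at least $e^{-t}$. If there are many initial points, some of them are very likely to be present still, and this is impossible under the target distribution.

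Our proof gives no usable value for $c_*$. We have not removed the exceptional times in (11), which is why Algorithm 1 stops at a random time. The image is assumed to come from a Boolean model, and (11) is informative only for $\kappa$ close to $\lambda$. In particular, nothing is claimed about the early iterations of a stochastic EM algorithm started far from the truth.

Proposition 2 controls arbitrary boundary conditions on average over locations. It is an analogue, for the present model, of the averaged statement in Conjecture 2.1 of Dario *et al.* (2024) on planar disordered spin systems. We do not know whether it holds at a fixed location. Nor do we know whether irregular intensities exist when $d\ge3$. The proof of Theorem 1 shows that at such an intensity one of the prediction errors $R^*$ would have to jump.
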